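\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{gacs}{Theorem (G\'acs 2001)}
\newcommand{\pmin}{\pi_{\min}}

\begin{document}

\begin{center}
{\Large \bf Minimal cooperativity needed for collective memory\\ in multi-state dendritic spines}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how weak the cooperativity $\gamma$ between dendritic spines can be and still give a memory time that grows faster than $\ln N$, where $N$ is the number of spines. We keep the coupling rule of Karbowski and Urban, allow $M$ internal states with arbitrary intrinsic rates, and work with the exact master equation. It is shown that the memory time is $O(\ln N)$ whenever $|\gamma|\le \pmin/8$, where $\pmin$ is the stationary probability of the rarest state of an isolated spine, and also whenever $|\gamma|\le 1/(24M^3)$. Unlike the standard weak-coupling criteria, these conditions do not deteriorate when the time scales of a spine are widely separated. The first condition is optimal up to a constant factor. For every small $\gamma\ne 0$ we construct, using the reliable cellular automaton of G\'acs, a spine with $O(1/|\gamma|)$ states and $\pmin\ge c|\gamma|$ for which a linear dendrite keeps a suitably prepared memory for a time at least proportional to $N$. For all-to-all coupling and small $\gamma>0$, an elementary construction gives a time exponential in $N$. Consequently, among spines whose stationary probabilities differ by at most a factor of 2, the critical cooperativity on a linear dendrite is of order $1/M$. For unrestricted spines we locate it between the orders $1/M^3$ and $1/M$.
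\end{abstract}

\section{Introduction.}

Two mechanisms have been proposed for making synaptic memory last. One is the internal complexity of a single synapse (Fusi et al 2005; Benna and Fusi 2016), whose limits are known for independent synapses (Lahiri and Ganguli 2013). The other is cooperation between neighboring synapses (Govindarajan et al 2006). The model of Karbowski and Urban (2024) contains both. Each spine is a Markov chain with four states, and its neighbors multiply each of its rates by a factor between $1-|\gamma|$ and $1+|\gamma|$. Using a pair approximation and one empirical set of rates, those authors found that the memory time hardly depends on $\gamma$ until $\gamma$ is close to its maximal value 1. This raises the question of how much less cooperativity a better designed spine would need.

The standard theory of weakly interacting Markov processes does not answer it. That theory compares the absolute strength of the interaction with the relaxation rate of the free system (Liggett 1985, Sec.~I.4; for later developments see Monmarch\'e 2018; Monta\~n\`a-L\'opez et al 2026). Here this means that $|\gamma| q\tau$ must be small, where $q$ is the largest exit rate of a spine and $\tau$ is its mixing time. The product $q\tau$ is unbounded already for three states, and models of complex synapses make it large on purpose. Such criteria therefore leave open whether a few states with well separated time scales could exploit arbitrarily weak cooperativity. Bounds independent of the rates are known for the static response of a single chain (O'Cinneide 1993; Owen and Horowitz 2023). Neighbors, however, fluctuate in time and feed back on each other. In the opposite direction, G\'acs (2001) proved that a noisy one-dimensional system can store a bit forever. His cells can tell left from right, and their transitions are almost completely dictated by their neighbors. Weakly cooperating spines have neither property.

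The present study determines the threshold in three steps. First, we introduce a dimensionless gain $\Lambda$ of an isolated spine and prove that any number of coupled spines forget quickly if $|\gamma|\Lambda\le 1/8$. Second, we bound $\Lambda$ without reference to time scales. To our knowledge, this gives the first ergodicity criterion for such systems that depends only on the relative strength of the coupling and the number of states. Third, we construct spines which show that the constant $1/8$ cannot be replaced by a large one, even with the original nearest neighbor coupling.

Several of our tools are borrowed. The definition of $\Lambda$ has the form of the Miyadera--Voigt condition for perturbing a semigroup (Voigt 1977). Relative bounds that are uniform in the system size were developed for self-adjoint lattice Hamiltonians by Yarotsky (2006). The theorem of G\'acs has been used as a black box by Marsan et al (2025), and the implementation of automata in simple stochastic hardware has been studied by Stahl et al (2026). Other sources are named where they are used.

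\section{Model of interacting spines with $M$ states.}

\subsection{Transition rates.}

An isolated spine is an irreducible Markov chain on $M\ge2$ states, with intrinsic rate $v(a,b)$ for the jump from $a$ to $b$. State $a$ has size $d(a)\in[0,1]$, and the largest size is 1. We assume that every allowed jump changes the size. In a system of $N$ identical spines with states $s_1,\dots,s_N$, spine $i$ jumps from $a$ to $b$ at the rate
\begin{equation}\label{rates}
v(a,b)\,[1+\gamma\,\theta(a,b)\,x_i],\qquad x_i=\sum_{j\neq i}J_{ij}\,d(s_j),
\end{equation}
where $\theta(a,b)$ is the sign of $d(b)-d(a)$, $|\gamma|<1$, and $\sum_j|J_{ij}|\le1$ for every $i$.

The \emph{linear dendrite} is the case $J_{ij}=1/2$ for $|i-j|=1$ and $J_{ij}=0$ otherwise. For $M=4$ this is the model of Karbowski and Urban (2024, Eqs.~1 and 2) after the stimulation has ended. General $J$ covers branched dendrites and couplings of mixed signs.

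\subsection{Definition of memory trace and memory time.}

The signal is the mean size $S=N^{-1}\sum_i d(s_i)$, and the memory trace is
\[
MT(t)=\frac{\langle S\rangle_t-\langle S\rangle_{ss}}{\sqrt{\mathrm{Var}_t(S)}},
\]
where $ss$ denotes the steady state of the coupled system. The memory time $T_M$ is the supremum, over all initial distributions, of the times $t>0$ at which $|MT(t)|\ge1$. An upper bound on $T_M$ thus holds for every stimulation protocol. We speak of \emph{collective memory} if $T_M/\ln N$ is unbounded as $N\to\infty$. (Karbowski and Urban average the labels of the states instead of their sizes. Our upper bound holds for that signal too, with the same proof.)

\subsection{Mixing time and gain of an isolated spine.}

Let $Qh(a)=\sum_b v(a,b)[h(b)-h(a)]$ and $P_u=e^{uQ}$. Let $\pi$ be the stationary distribution, $\pmin$ its smallest entry, and $F(a,b)=\pi(a)v(a,b)$ the stationary flux. For a function $h$ of the state, write $\pi h$ for its mean, put $\nabla h(a,b)=h(b)-h(a)$, and define
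\[
\|h\|=\sum_a\pi(a)|h(a)|,\qquad \|\nabla h\|=\sum_{a,b}F(a,b)\,|\nabla h(a,b)|.
\]
The operators $P_u$ are contractions for $\|\cdot\|$. Let $\tau$ be the smallest time for which $\|P_\tau h\|\le e^{-1}\|h\|$ whenever $\pi h=0$. This is the total variation mixing time of the time-reversed spine.

The \emph{gain} $\Lambda$ is the smallest constant such that
\begin{equation}\label{gain}
\int_0^\infty\|\nabla P_uh\|\,du\le\Lambda\|h\|\quad\text{for all }h.
\end{equation}
By the triangle inequality it suffices to check indicators $h=1_s$ of single states. Thus $\Lambda$ is the largest linear response of the logarithm of a state probability to time-dependent relative changes of the rates, per unit amplitude. Since $h-\pi h=-\int_0^\infty QP_uh\,du$ and $\|Qh\|\le\|\nabla h\|$, we have
\begin{equation}\label{center}
\|h-\pi h\|\le\int_0^\infty\|\nabla P_uh\|\,du,
\end{equation}
and in particular $\Lambda\ge1$.

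\section{Derivation of the bound on memory time for weak cooperativity.}

\begin{theorem}\label{forget}
Suppose that $|\gamma|\Lambda\le1/8$. Let $N$ and $J$ be arbitrary, and let $f$ be a function of $k\ge1$ spines with values in $[0,1]$. Then the averages of $f$ for any two initial distributions satisfy
\begin{equation}\label{decay}
|\langle f\rangle_t-\langle f\rangle'_t|\le 6\cdot3^k\,\frac{\Lambda^2}{\pmin}\,e^{-t/(18\tau)} .
\end{equation}
Moreover $T_M\le18\,\tau\ln N+C$, where $C$ depends only on the isolated spine.
\end{theorem}

If $q$ is the largest intrinsic exit rate, then $\|\nabla h\|\le2q\|h-\pi h\|$, which gives $\Lambda\le4eq\tau$. Theorem~\ref{forget} therefore contains the usual condition that $|\gamma|q\tau$ be small.

The idea of the proof is to measure an observable by the total gradient it will have in the future. Free evolution uses up this quantity at a rate equal to the present gradient, and the interaction can replenish it only in proportion to the same gradient. Fast and slow transitions are thereby each weighed on their own time scale.

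\subsection{Seminorm that decreases under the coupled dynamics.}

Put $\alpha=1/(18\tau)$, $\Lambda'=4\Lambda/3$, and $z=1/\Lambda'$. Our assumption then reads $6|\gamma|\le z$. For one spine define
\[
[h]=\int_0^\infty e^{\alpha u}\|\nabla P_uh\|\,du .
\]
The tail $R(t)=\int_t^\infty\|\nabla P_uh\|du$ is at most $\Lambda\|P_th-\pi h\|\le2e\Lambda e^{-t/\tau}\|h\|$. Hence
\begin{equation}\label{weighted}
[h]=R(0)+\alpha\int_0^\infty e^{\alpha t}R(t)\,dt\le\Big(1+\frac{2e}{17}\Big)\Lambda\|h\|\le\Lambda'\|h\|.
\end{equation}

Now let $f$ be a function of all spines and $A$ a set of spines. We define $[f]_A$ as follows. Apply $\nabla P_{u_j}$ in the variable $s_j$ for every $j\in A$, and take the absolute value. For every $j\in A$, integrate over $u_j$ with weight $e^{\alpha u_j}$ and sum over the jumps with weight $F$. Average the remaining variables with respect to $\pi$. For $i\notin A$ we define $[f]_{A,i}$ in the same way, except that $\nabla$ is also applied in the variable $s_i$, with weight $F$ in place of $\pi$.

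The generator of the coupled system is $\mathcal L=\sum_iQ_i+\sum_{i\ne j}V_{ij}$, where $Q_i$ is $Q$ acting on $s_i$ and
\[
V_{ij}f=\gamma J_{ij}\,d(s_j)\sum_b v(s_i,b)\,\theta(s_i,b)\,[f(\dots,b,\dots)-f(\dots,s_i,\dots)].
\]
Operations on different variables commute, so we may estimate one variable at a time. This gives three facts.
\begin{itemize}
\item[(a)] For $j\notin A$, Eq.~\eqref{weighted} gives $z[f]_{A\cup\{j\}}\le[f]_A$.
\item[(b)] For $i,j\notin A$ we have $[V_{ij}f]_A\le|\gamma J_{ij}|\,[f]_{A,i}$, because $|\theta|\le1$ and $0\le d\le1$.
\item[(c)] The right derivative of $[e^{tQ_i}f]_A$ at $t=0$ is nonpositive for $i\notin A$, by contractivity. For $i\in A$ it equals $-\alpha[f]_A-[f]_{A\setminus\{i\},i}$, because $e^{tQ_i}$ only shifts the variable $u_i$.
\end{itemize}
Define
\[
W(f)=\sum_{A\ne\emptyset}z^{|A|}[f]_A,\qquad \Xi(f)=\sum_i\sum_{A\not\ni i}z^{|A|}[f]_{A,i}.
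\]
Since $W$ is a seminorm, its one-sided derivative $W'(f;g)$ in the direction $g$ is subadditive in $g$ and at most $W(g)$. By (c),
\begin{equation}\label{free}
W'\Big(f;\sum_iQ_if\Big)\le-\alpha W(f)-z\,\Xi(f).
\end{equation}
To bound $W(V_{ij}f)$, group the sets $A$ that agree outside $\{i,j\}$. Each group has at most four members, so (a) gives $W(V_{ij}f)\le4\sum_{A\not\ni i,j}z^{|A|}[V_{ij}f]_A$. By (b),
\begin{equation}\label{pert}
\sum_{i\ne j}W(V_{ij}f)\le4|\gamma|\,\Xi(f).
\end{equation}

Equations \eqref{free} and \eqref{pert} show that $W$ decays. However, $W$ is built from averages over $\pi$, whereas the initial distribution is arbitrary. The next lemma connects the two.

\subsection{Distribution of spine states after an initial transient.}

\begin{lemma}\label{burn}
Define $t_0>0$ by $\Lambda'e^{-\alpha t_0}=0.3\,\pmin$. For any initial distribution, any set $X$ of spines, and any states $a_i$,
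\[
\Pr\big(s_i(t_0)=a_i\text{ for all }i\in X\big)\le(3/2)^{|X|}\prod_{i\in X}\pi(a_i).
\]
\end{lemma}

\begin{proof}
Let $\Gamma h(s)=\sum_bv(s,b)|h(b)-h(s)|$, so that $\|\Gamma h\|=\|\nabla h\|$. Let $h_u=h^a_u$ solve $\dot h=Qh+|\gamma|\Gamma h$ with $h_0=1_a$. Duhamel's formula gives $h_u\ge P_u1_a\ge0$. By (c), Eq.~\eqref{weighted}, and $|\gamma|\Lambda'\le1/6$, the right derivative of $[h_u]$ is at most $-\alpha[h_u]-\frac56\|\nabla h_u\|$. Since $[h_0]\le\Lambda'\pi(a)$, it follows that
\[
[h_u]\le\Lambda'\pi(a)e^{-\alpha u},\qquad
\pi h_u=\pi(a)+|\gamma|\int_0^u\|\nabla h_r\|dr\le\tfrac65\pi(a).
\]
By Eq.~\eqref{center}, $\max h_{t_0}\le\pi h_{t_0}+[h_{t_0}]/\pmin\le\frac32\pi(a)$.

Whatever the neighbors do, $\mathcal L$ applied to a function $h(s_i)$ is at most $(Qh+|\gamma|\Gamma h)(s_i)$. Spines jump one at a time and the functions $h^{a_i}$ are nonnegative. Therefore $\prod_{i\in X}h^{a_i}_{t_0-t}(s_i(t))$ is a supermartingale for $0\le t\le t_0$. Comparing its means at $t=0$ and $t=t_0$ proves the lemma.
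\end{proof}

\subsection{Proof of Theorem 1.}

Replace $f$ by $f-1/2$, and let $X_0$ be the set of $k$ spines on which it depends. We split $e^{t\mathcal L}f=\sum_Xf^X_t$ according to the set of spines that the interaction has reached. Precisely, $f^{X_0}_0=f$, the other $f^X_0$ vanish, and
\[
\dot f^X=\sum_iQ_if^X+\sum_{Y,\ i\in Y,\ j\ne i:\ Y\cup\{j\}=X}V_{ij}f^Y .
\]
Each $f_t^X$ depends only on the spines in $X$. Hence $V_{ij}f^Y=0$ for $i\notin Y$, and the sum of the $f^X_t$ does solve $\dot f=\mathcal Lf$.

Put $U(t)=\sum_X(3/2)^{|X|}W(f_t^X)$. An interaction term adds at most one spine to the set $Y$. Equations \eqref{free} and \eqref{pert} therefore bound the right derivative of $U$ by
\[
-\alpha U+(6|\gamma|-z)\sum_X(3/2)^{|X|}\,\Xi(f^X_t)\le-\alpha U .
\]
By (a), $U(0)\le(3/2)^k2^k/2$. Thus $U(t)\le 3^ke^{-\alpha t}/2$.

From now on let $\pi$ and $\|\cdot\|$ refer to the product measure. Averaging out one variable after another and using Eq.~\eqref{center}, we get $\|g-\pi g\|\le\sum_i[g]_{\{i\}}\le\Lambda'W(g)$ for every $g$. For $t\ge t_0$, Lemma~\ref{burn} now gives
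\[
\big|\langle f\rangle_t-\pi(e^{(t-t_0)\mathcal L}f)\big|
\le\sum_X(3/2)^{|X|}\,\|f^X_{t-t_0}-\pi f^X_{t-t_0}\|\le\Lambda'U(t-t_0).
\]
The subtracted term does not depend on the initial distribution. Two averages therefore differ by at most $3^k\Lambda'e^{-\alpha(t-t_0)}$. For $t<t_0$ this bound exceeds 1 and holds trivially. Since $\Lambda'e^{\alpha t_0}=\Lambda'^2/(0.3\,\pmin)\le6\Lambda^2/\pmin$, we obtain Eq.~\eqref{decay}.

It remains to bound the noise from below. Let $q'$ be the smallest intrinsic exit rate, and $d_*>0$ the smallest change of size in a jump. Generate all jumps by thinning a Poisson clock of rate $2Nq$, and condition on the configuration at time $t-1/(2Nq)$. With probability at least $1/e$ there is no further jump before time $t$. With probability at least $q'/(4eq)$ there is exactly one. The conditional variance of $NS$, and hence its variance, is thus at least $d_*^2q'/(4e^2q)$ for $t\ge1/(2q)$. Together with Eq.~\eqref{decay} for $f=d(s_i)$, this bounds $|MT(t)|$ by a constant times $Ne^{-\alpha t}$, which gives the bound on $T_M$. \qed

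\section{Derivation of bounds on the gain that do not involve time scales.}

\begin{theorem}\label{gainbound}
Every spine with $M$ states satisfies $\Lambda\le1/\pmin-1$ and $\Lambda\le3M^3$. In particular, the conclusions of Theorem~\ref{forget} hold if $|\gamma|\le\pmin/8$ or if $|\gamma|\le1/(24M^3)$.
\end{theorem}

For example, a ladder of $M$ states with equal rates has $\Lambda\le M-1$, while $q\tau$ is of order $M^2$. Three states with symmetric rates have $\Lambda\le2$, while $q\tau$ can be arbitrarily large.

We prove the first bound here and the second in Appendix A. The use of sorted partial sums follows the treatment of cut-balanced consensus by Hendrickx and Tsitsiklis (2013); see also Chazelle (2011).

Given $h$, number the states so that $h_1\ge\dots\ge h_M$. By stationarity, the flux $\Phi_k$ out of the set $\{1,\dots,k\}$ equals the flux into it. Hence
\begin{equation}\label{coarea}
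\|\nabla h\|=2\sum_{k=1}^{M-1}\Phi_k\,(h_k-h_{k+1}).
\end{equation}
Using $\sum_bF(a,b)=\sum_bF(b,a)$, we also get
\begin{equation}\label{cut}
\sum_{a\le k}\pi(a)Qh(a)=\sum_{a\le k<b}\big[F(a,b)h_b-F(b,a)h_a\big]\le-\Phi_k\,(h_k-h_{k+1}).
\end{equation}
Consider the mean difference
\[
G(h)=\sum_{a<b}\pi(a)\pi(b)|h_a-h_b|=\sum_ac_a\pi(a)h_a,\qquad c_a=\sum_{b>a}\pi(b)-\sum_{b<a}\pi(b).
\]
The coefficients satisfy $c_k-c_{k+1}=\pi(k)+\pi(k+1)\ge2\pmin$.

Take $h=P_u1_s$. Its entries are analytic in $u$, so their order is locally constant outside a discrete set of times. At all other times, summation by parts and Eqs.~\eqref{coarea} and \eqref{cut} give
\[
\frac{dG}{du}=\sum_{k=1}^{M-1}(c_k-c_{k+1})\sum_{a\le k}\pi(a)Qh(a)\le-\pmin\|\nabla h\|.
\]
Since $G\ge0$ and $G(1_s)=\pi(s)(1-\pi(s))\le(1-\pmin)\|1_s\|$, integration over $u$ yields $\Lambda\le1/\pmin-1$.

\section{Spines that attain the threshold.}

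\subsection{A ladder with $O(1/|\gamma|)$ states measures the size of its neighbors.}

Let $g=|\gamma|\le1/2$. Consider the states $y\in\{0,1/L,\dots,1\}$, with intrinsic rates $L^2(1-gy)$ for a jump up and $L^2(1+gy)$ for a jump down. Let the size increase with $y$ if $\gamma>0$ and decrease with $y$ if $\gamma<0$. For an input $x\in[0,1]$, Eq.~\eqref{rates} gives the rates
\[
w_+=L^2(1-gy)(1+gx),\qquad w_-=L^2(1+gy)(1-gx).
\]
They satisfy $w_+-w_-=2gL^2(x-y)$ and $w_++w_-\le2L^2$. Hence, for any $\xi\in[0,1]$,
\begin{equation}\label{drift}
\mathcal L(y-\xi)^2\le4gL(y-\xi)(x-y)+2\le2gL\big[(x-\xi)^2-(y-\xi)^2\big]+2 .
\end{equation}
This holds at the two ends as well, because the missing jumps would increase $(y-\xi)^2$. For a constant input, taking $\xi=x$ gives
\begin{equation}\label{sensor}
\langle(y-x)^2\rangle_t\le e^{-2gLt}+\frac1{gL}
\end{equation}
from any initial state. The ladder thus measures $x$ quickly and accurately once $gL$ is large.

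In the isolated ladder, the stationary probabilities of adjacent states differ by at most the factor $(1+g)/(1-g)\le e^{3g}$. Therefore
\begin{equation}\label{ladderpi}
\pmin\ge\frac{e^{-3gL}}{L+1},
\end{equation}
which is of order $g$ when $gL$ is of order 1.

\subsection{All-to-all coupling gives exponentially long memory.}

\begin{theorem}\label{all}
Let $0<\gamma\le1/2$ and $J_{ij}=1/(N-1)$ for $i\ne j$. For the ladder with $L=\lceil128/\gamma\rceil$ and sizes $d(y)=3y^2-2y^3$, we have $T_M\ge e^{N/1000}$ for all large $N$.
\end{theorem}

\begin{proof}
Start with all $y_i=0$ and put $Z=N^{-1}\sum_iy_i^2$. Then $S\le3Z$, and $x_i\le4Z$ for $N\ge4$. Equation \eqref{drift} with $\xi=0$ gives $\mathcal LZ\le2\gamma L(16Z^2-Z)+2$. This is at most 2 for $Z\le1/64$ and at most $-1$ for $1/64\le Z\le1/32$.

The jumps of $Z$ have size at most $2/(NL)$ and total rate at most $2NL^2$. Using $e^w\le1+w+w^2$ for $|w|\le1$, we find that $Y=e^{NZ/8}$ satisfies $\mathcal LY\le(N/8)(\mathcal LZ+1)Y$. Hence $\mathcal LY\le Ne^{N/512}$ as long as $Z\le1/32$. By optional stopping, $Z$ exceeds $1/32$ before time $t$ with probability at most $(1+tNe^{N/512})e^{-N/256}$.

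At $t=e^{N/1000}$ we therefore have $S\le3/32$ with probability tending to 1. The same argument with $\xi=1$ shows that $S\ge29/32$ with probability tending to 1 if we start with all $y_i=1$. In both cases the standard deviation of $S$ is eventually below $0.1$, and one of the two means is at least $0.4$ away from $\langle S\rangle_{ss}$.
\end{proof}

\subsection{Weak cooperativity gives collective memory on a linear dendrite.}

With only two neighbors, a spine cannot average out the noise of its input, and errors have to be corrected actively. We use the ladder as a sensor that lets a spine read the states of its neighbors, and run the automaton of G\'acs on top of it. The spines are identical and feel only the sum of two sizes, so they cannot tell left from right. We therefore run two copies of the automaton, one in each direction. The details are in Appendix B.

\begin{theorem}\label{chain}
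There are absolute constants $c,\gamma_0>0$ with the following property. For every $\gamma$ with $0<|\gamma|\le\gamma_0$ there is a spine with $\pmin\ge c|\gamma|$, and hence with at most $1/(c|\gamma|)$ states, for which the linear dendrite has $\liminf_{N\to\infty}T_M/N>0$. All transitions of this spine are bidirectional. On the infinite dendrite there are two initial configurations for which $\langle d(s_i)\rangle_t\ge0.63$ and $\langle d(s_i)\rangle_t\le0.37$, respectively, for all $i$ and all $t$.
\end{theorem}

\subsection{Critical cooperativity as a function of the number of states.}

Call a spine \emph{balanced} if its stationary probabilities differ by at most a factor of 2. Let $\gamma_c(M)$ be the infimum of the values $|\gamma|$ at which some spine with at most $M$ states has collective memory on the linear dendrite. Let $\gamma_c^{bal}(M)$ be the same infimum over balanced spines.

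\begin{corollary}
There is an absolute constant $C$ such that, for all large $M$,
\[
\frac1{16M}\le\gamma_c^{bal}(M)\le\frac CM,\qquad\frac1{24M^3}\le\gamma_c(M)\le\frac CM .
\]
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{gainbound}, since a balanced spine has $\pmin\ge1/(2M)$.

For the upper bounds, take the spine of Theorem~\ref{chain} with $|\gamma|=2/(cM)$. Replace each state $a$ by $n_a=\lceil\pi(a)/\pmin\rceil$ copies of the same size, with rate $v(a,b)/n_b$ from each copy of $a$ to each copy of $b$. Forgetting which copy is occupied gives back the original coupled process, so $T_M$ is unchanged. The new stationary probabilities $\pi(a)/n_a$ lie in $(\pmin/2,\pmin]$. The new spine is thus balanced and has at most $2/\pmin\le M$ states.
\end{proof}

\section{Summary and Discussion.}

We studied how much can be gained in the model of Karbowski and Urban (2024) by changing the internal structure of a spine while keeping the coupling rule. There are three conclusions. (i) Separation of time scales cannot substitute for cooperativity. For every $M$ there is a range of $\gamma$ in which no choice of intrinsic rates, sizes, or neighbors yields collective memory. (ii) Internal complexity can substitute for it. Arbitrarily weak cooperativity of either sign supports collective memory on a linear dendrite, with bidirectional transitions and hence finite entropy production in the steady state. The need for $\gamma$ close to 1 found in the four-state model is therefore not a property of the coupling rule. (iii) The least cooperativity compatible with a given $\pmin$ is of order $\pmin$, which for balanced spines means order $1/M$.

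These are statements about scaling, and they have limitations. For the empirical four-state rates of Karbowski and Urban one has $\pmin\approx0.046$, so Theorem~\ref{gainbound} covers only $|\gamma|$ up to about $0.006$. The constant $1/c$ in Theorem~\ref{chain} is enormous, and that spine is not a biological proposal. Its memory is stored in a specially prepared configuration, and we do not claim that an LTP stimulus writes it. Theorem~\ref{forget} gives logarithmic memory time for the signal $S$, but not for arbitrary functions of all $N$ spines. Finally, we have not determined the order of $\gamma_c(M)$ for unbalanced spines. By Theorem~\ref{gainbound}, any design that works at $|\gamma|\ll1/M$ must use states whose probability is far below $1/M$.

\section*{Appendix A: Bound on the gain in terms of the number of states.}

The left side of Eq.~\eqref{cut} is at least $-\|Qh\|/2$, because $Qh$ has mean zero. With Eq.~\eqref{coarea} this gives $\|\nabla h\|\le(M-1)\|Qh\|$. Let $Q^*$ be the time-reversed generator, let $p_u=\delta_se^{uQ^*}$ be its distribution started from $s$, and put $\phi(u)=\dot p_u$. Write $|\cdot|_1$ and $|\cdot|_2$ for the unweighted norms. Then $\|QP_u1_s\|=\pi(s)|\phi(u)|_1$, so
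\begin{equation}\label{length}
\Lambda\le(M-1)\sqrt M\,\max_s\int_0^\infty|\phi(u)|_2\,du .
\end{equation}

\emph{From time to frequency.} We use the Hankel operator inequality of Glover et al (1988); see also Boyd and Doyle (1987). Consider the operator from $L^2(\mathbb R_+)$ to $L^2(\mathbb R_+;\mathbb C^M)$ with kernel $\phi(t+u)=\phi(u)e^{tQ^*}$. It factors through the vectors with zero sum, so its rank is at most $M-1$. By Plancherel's theorem its singular values $\lambda_k$ are at most $\sup_\omega|\hat\phi(\omega)|_2$, where $\hat\phi(\omega)=\int_0^\infty e^{-\mathrm i\omega u}\phi(u)du$. Its singular value decomposition $\phi(t+u)=\sum_k\lambda_k\psi_k(t)\chi_k(u)$ holds pointwise, since all the functions involved are continuous. Setting $t=u$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{hankel}
\int_0^\infty|\phi(u)|_2\,du\le2\sum_k\lambda_k\le2(M-1)\sup_\omega|\hat\phi(\omega)|_2 .
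\end{equation}

\emph{Bound at one frequency.} This step is a quantitative version of the polygon argument of Dmitriev and Dynkin (1946). By symmetry and continuity we may take $\omega>0$. Let $f\in\mathbb C^M$ with $|f|_2=1$, and put $h=\omega(\mathrm i\omega-Q^*)^{-1}f$. Then
\[
Q^*h=\omega(\mathrm ih-f),\qquad \hat\phi(\omega)f=\mathrm ih(s)-f(s),\qquad \mathrm i\,\pi h=\pi f .
\]
Let $z_k=h(a_k)$ be the vertices of the convex hull of the values of $h$, in counterclockwise order. A segment counts as a polygon with two sides, and a single point needs no argument. Write $z_{k+1}-z_k=\ell_ke_k$ with $\ell_k>0$ and $|e_k|=1$, and let $(\cdot,\cdot)$ be the real inner product of the plane.

The number $Q^*h(a_k)$ is a nonnegative combination of the vectors $h(b)-z_k$. Its inner product with the inward normal $\mathrm ie_k$ is therefore nonnegative, which gives $(z_k,e_k)\ge-|f(a_k)|$. Hence
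\[
|z_{k+1}|^2-|z_k|^2=\ell_k^2+2\ell_k(z_k,e_k)\ge\ell_k^2-2\ell_k|f(a_k)|.
\]
Summing around the polygon gives $\sum\ell_k^2\le2\sum\ell_k|f(a_k)|$. The states $a_k$ are distinct, so $\sum\ell_k^2\le4$. The perimeter is then at most $2\sqrt M$, and the diameter is at most $\sqrt M$. Consequently
\[
|\hat\phi(\omega)f|\le|h(s)-\pi h|+|\pi f-f(s)|\le\sqrt M+\sqrt2 .
\]
With Eqs.~\eqref{length} and \eqref{hankel} we obtain $\Lambda\le2(M-1)^2(M+\sqrt{2M})\le3M^3$. This completes the proof of Theorem~\ref{gainbound}.

\section*{Appendix B: Construction of the spine in Theorem \ref{chain}.}

\subsection*{B.1. Reliable asynchronous automaton.}

Consider cells $i\in\mathbb Z$ whose state consists of a finite-valued field $Det$ and a bit $Rand$. A rule $Tr$ maps three cell states to a value of $Det$, always different from the present $Det$ of the middle cell. Let $\eta(i,t)$ be a random piecewise constant history. Time 0 counts as a change of every cell. A \emph{window} is a set $\{i\}\times I$, where $I$ is a time interval of length at most $\ell$. A window is \emph{faulty} if one of the following occurs inside it:
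\begin{itemize}
\item cell $i$ changes twice within a time less than $1/2$, or does not change for a time longer than 1;
\item cell $i$ changes at successive times $t_1<t_2$, and there is no $t\in[t_1,t_2-1/2]$ for which the new $Det$ at $t_2$ equals $Tr(\eta(i-1,t),\eta(i,t),\eta(i+1,t))$.
\end{itemize}
A \emph{coin event} of a window says that the second change of cell $i$ after a prescribed time in $I$ occurs in $I$ and gives $Rand$ a prescribed value.

Call $\eta$ \emph{$\varepsilon$-reliable} if the following holds for every time $u$ and any $k_1+k_2$ disjoint windows later than $u$. Given the history up to $u$, the probability that the first $k_1$ windows are faulty and that given coin events occur in the other $k_2$ is at most $\varepsilon^{k_1}(1/2+\varepsilon)^{k_2}$.

\begin{gacs}
There exist a rule $Tr$, constants $\varepsilon>0$ and $\ell\ge1$, a bit of the cell state (the memory bit), and configurations $\xi_0,\xi_1$ such that the following holds. In every $\varepsilon$-reliable history started from $\xi_b$, the memory bit of $\eta(i,t)$ equals $b$ with probability greater than $2/3$, for all $i$ and $t$.
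\end{gacs}

This is the theorem that primitive variable-period media, with dwell periods between $1/2$ and 1, remember a field (G\'acs 2001, Secs.~6.3 and 6.4, with the definitions in Secs.~2.5 and 6.1). We have stated it with slightly stronger demands on the history than are needed there. We may assume $\varepsilon\le1/50$.

\subsection*{B.2. Control states and their symmetric update rule.}

Let $n$ be a large multiple of 4. A \emph{control state} $\sigma$ consists of a name in $\{1,\dots,5\}$, a counter modulo $n$, and two slots. Each slot holds a pointer (a name), a cell state, and a buffer (a value of $Det$). Let $\Sigma$ be the set of control states. There are two operations, and both use only the unordered pair of control states of the neighbors.

\emph{Tidy} (Poisson clock of rate $R$). Let the neighbors have names $m$ and $m'$. If $m\ne m'$, set the pointers to $(m,m')$ or $(m',m)$, whichever agrees with the old pointers in more places. In case of a tie use increasing order. If $m=m'$, copy the first slot into the second and set both pointers to $m$. This operation is idempotent, and we call a spine tidy if it has no effect.

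\emph{Step} (Poisson clock of rate $4n/3$). Increase the counter by 1, and then do the following.
\begin{enumerate}
\item If the counter is $n/4$, each slot loads $Tr(r_-,r_0,r_+)$ into its buffer, where $r_0$ is its own cell state. Call the neighbor named by its pointer the front neighbor, and the other one the rear neighbor. Then $r_-$ is taken from the slot of the rear neighbor that points to the present spine, and $r_+$ from the slot of the front neighbor that does not. If this prescription is impossible or ambiguous, the buffer is left unchanged.
\item If the counter is 0, each slot copies its buffer into $Det$, or changes $Det$ in some fixed way if the two are already equal. It also sets $Rand$ to a fair coin attached to this step. We call such a step a \emph{reset}.
\item In all cases, the spine then takes the smallest name that is not among the four pointers of its neighbors.
\end{enumerate}

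Define $\eta(i,t)$ to be the cell state in the slot of spine $i$ that would point to the name of spine $i+1$ if spine $i$ were tidied at time $t$. (If both slots would, they would be equal.) Define $\eta'(i,t)$ in the same way with $i-1$.

\subsection*{B.3. Sizes and intrinsic rates.}

A state of the spine is a pair $(\sigma,y)$, where $y$ is the ladder of Sec.~5.1 with $L=\lceil K/g\rceil$, $g=|\gamma|$, and $K$ is a large constant.

Let $b(\sigma)\in\{0,1,2\}$ be the number of slots whose memory bit is 1. Choose numbers $D(\sigma)\in[0,1]$ with maximum 1, each within $1/100$ of $b(\sigma)/2$, such that the values $x^*=[D(\sigma)+D(\sigma')]/2$ are distinct for distinct unordered pairs. A generic choice works. Let $3\Delta$ be the smallest gap between these values, and put $\zeta=\min(\Delta/2,1/100)$. Set
\[
d(\sigma,y)=(1-\zeta)D(\sigma)+\zeta y
\]
for $\gamma>0$, and replace $y$ by $1-y$ for $\gamma<0$. All sizes are distinct, and $|d-b/2|\le1/50$.

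The \emph{reading} of $y$ is the unordered pair whose value $x^*$ is nearest to $y$, with a fixed rule for ties. Let $r(\sigma,\sigma',y)$ be the rate at which the two operations turn $\sigma$ into $\sigma'$ when the reading is used in place of the true pair of neighbors. For $\sigma'\ne\sigma$, the intrinsic rate from $(\sigma,y)$ to $(\sigma',y)$ is
\[
\frac{r(\sigma,\sigma',y)}{1-g}+\nu ,
\]
with a small constant $\nu>0$. The only other jumps are those of the ladder, so all transitions are bidirectional.

By Eq.~\eqref{rates}, each coupled control rate is at least $r$, and the total excess over $r$ is at most
\[
\beta=4g(R+4n/3)+2\nu|\Sigma|.
\]
We can therefore build the coupled process from independent Poisson clocks at each spine. These are the tidy clock, the step clock with its coins, a \emph{malfunction} clock of rate $\beta$ that is thinned to produce the excess, and two clocks of rate $2L^2$ that are thinned by uniform marks to produce the jumps of $y$ up and down.

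The constants $n,R,K,\nu$ will not depend on $\gamma$. In an isolated spine, $y$ evolves independently of $\sigma$. The control state is set to any given value at rate $\nu$, and its other jumps can be generated by a clock of rate $R'=2(R+4n/3)$. Looking at the last ring of these clocks, we see that $\pi(\sigma,y)\ge\pi(y)\,\nu/(\nu|\Sigma|+R')$. With Eq.~\eqref{ladderpi} this gives $\pmin\ge c|\gamma|$.

\subsection*{B.4. Good windows are not faulty.}

For a value $x^*$, run two auxiliary ladders during $[t-\delta,t]$ with the ladder clocks of spine $j$. One starts at 0 with constant input $(1-\zeta)x^*$, and the other starts at 1 with constant input $(1-\zeta)x^*+\zeta$. We say that spine $j$ \emph{passes the test} at time $t$ if, for every $x^*$, both ladders end within $\Delta$ of $x^*$. By Eq.~\eqref{sensor} and Chebyshev's inequality, the test fails with probability at most $8|\Sigma|^2\Delta^{-2}(e^{-2K\delta}+1/K)$.

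The ladder dynamics are monotone in the initial state and in the input. If the control states of both neighbors are constant during $[t-\delta,t]$, the true ladder therefore lies between the two auxiliary ladders of the true pair. Passing the test then implies that the reading at time $t$ is correct.

Call the window $\{i\}\times I$ \emph{good} if the following hold during $I$ for the seven spines $i-3,\dots,i+3$.
\begin{itemize}
\item[(G1)] Spine $i$ makes at least $n$ steps in every subinterval of length 1, and fewer than $3n/4$ steps in every subinterval of length at most $1/2$. While it makes any $n/4$ consecutive steps, each of the other six spines makes a step.
\item[(G2)] Before the first step of any of the seven spines, and between any two consecutive such steps, the tidy clock of each of them rings.
\item[(G3)] All rings of tidy and step clocks are more than $\delta$ apart from each other and from the start of $I$.
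\item[(G4)] At each such ring, the ringing spine passes the test.
\item[(G5)] No malfunction clock rings.
\end{itemize}
Goodness depends only on the clocks of these seven spines during $I$. It does not depend on the coins or on the states. The failure probabilities of (G1) to (G5) can be made small one after another. We take $n$ large (by the law of large numbers for Poisson processes), then $R$ large, then $\delta$ small, then $K$ large, and finally $\nu$ and $\gamma_0$ small. In this way every window is bad with probability at most $\varepsilon^7$, for all $0<g\le\gamma_0$.

\begin{lemma}\label{good}
Whatever the configuration at the start of a good window $\{i\}\times I$, the changes of $\eta(i,\cdot)$ in $I$ are exactly the resets of spine $i$, and the window is not faulty.
\end{lemma}

\begin{proof}
By (G3) to (G5), spines $i-2,\dots,i+2$ perform their operations with correct readings and undergo no other changes of control state. Names change only at steps. By (G2), spines $i-1,i,i+1$ are therefore tidy just before every step of the seven spines.

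Let $j\in\{i-1,i,i+1\}$, and suppose that a neighbor of $j$ steps. Its new name avoids the pointers of $j$. After this step, and for the rest of $I$, the two neighbors of $j$ thus have different names.

Next, a step of spine $i\pm1$ changes neither $\eta(i,\cdot)$ nor the buffer that goes with it. Indeed, if the two pointers of $i$ were different, tidying keeps the pointer to the unchanged neighbor in its slot and assigns the other slot to the new name. If they were equal, the two slots have the same content. Tidying spine $i$ changes nothing either, by idempotence. So $\eta(i,\cdot)$ changes exactly at the resets of spine $i$. By (G1), the resets are more than $1/2$ apart, and every subinterval of length 1 contains one.

Finally, let $t_1<t_2$ be successive resets in $I$, and let $t$ be the time between them at which the counter reaches $n/4$. By (G1), $t\le t_2-1/2$, and all of the spines $i-2,\dots,i+2$ step in $[t_1,t)$. Just before $t$, each of the spines $i-1,i,i+1$ is therefore tidy and has two different pointers. The slot of $i$ that points to $i+1$ then loads $Tr(\eta(i-1,t),\eta(i,t),\eta(i+1,t))$, and this becomes the new $Det$ at $t_2$.
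\end{proof}

Start the infinite dendrite with all counters equal to 0, names $1+(i \bmod 3)$, all spines tidy, $\eta(i,0)=\xi_b(i)$, and $\eta'(i,0)=\xi_b(-i)$. Time 0 then acts as a reset in Lemma~\ref{good}.

We check that $\eta$ is $\varepsilon$-reliable. Among any $k$ disjoint windows later than $u$, at least $k/7$ have their cells in one residue class modulo 7. These windows depend on disjoint parts of the clocks. Hence, given the past up to $u$, all $k$ windows are bad with probability at most $\varepsilon^k$.

Now condition also on all randomness except the coins. In a good window, a coin event prescribes the coin of one step, and which step this is has been decided before its coin is tossed. Disjoint windows concern different steps. The probability in the definition of reliability is therefore at most
\[
\Big\langle\prod_{\text{first }k_1}1_{\rm bad}\prod_{\text{other }k_2}\big(\tfrac12+1_{\rm bad}\big)\Big\rangle\le\varepsilon^{k_1}\big(\tfrac12+\varepsilon\big)^{k_2},
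\]
as is seen by expanding the product. By reflection symmetry, $\eta'(-i,t)$ is $\varepsilon$-reliable too.

\subsection*{B.5. Memory trace on the infinite and the finite dendrite.}

By the theorem of G\'acs, each of $\eta(i,t)$ and $\eta'(i,t)$ has memory bit $b$ with probability greater than $2/3$. These are the cell states in the two slots of spine $i$, unless its neighbors have equal names. The proof of Lemma~\ref{good} and the choice of initial names show that this exception cannot occur if the window $\{i\}\times[\max(0,t-1),t]$ is good. Therefore
\[
\langle d(s_i)\rangle_t\ge\frac23-\frac\varepsilon2-\frac1{50}\ge0.63\quad\text{for }b=1,
\]
and similarly $\langle d(s_i)\rangle_t\le0.37$ for $b=0$.

For the finite dendrite, restrict these initial configurations to $\{1,\dots,N\}$ and use the same clocks. Let $\rho$ be the total clock rate of one spine, $m=\lfloor N/1000\rfloor$, and $t\le m/(6\rho)$. An influence that travels a distance $m$ needs $m$ rings in succession. The state $s_i(t)$ is thus determined by the initial states and clocks within distance $m$ of $i$, except with probability $2(\rho t)^m/m!\le2(e/6)^m$.

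Two consequences follow. First, up to errors tending to 0, all but $2m$ spines have the same mean size as on the infinite dendrite. For large $N$ we thus have $\langle S\rangle_t\ge0.6$ if $b=1$ and $\langle S\rangle_t\le0.4$ if $b=0$. Second, the covariances between spines more than $2m$ apart tend to 0 uniformly, so $\mathrm{Var}_t(S)\le(4m+1)/(4N)+o(1)\le0.04^2$.

Choose $b=1$ if $\langle S\rangle_{ss}\le1/2$, and $b=0$ otherwise. Then $|MT(t)|\ge2.5$ for all $0<t\le m/(6\rho)$. This completes the proof of Theorem~\ref{chain}.

\section*{References}

\begingroup\parindent=0pt\parskip=2pt

Benna MK, Fusi S (2016) Computational principles of synaptic memory consolidation. {\it Nature Neurosci.} {\bf 19}: 1697-1706.

Boyd S, Doyle J (1987) Comparison of peak and RMS gains for discrete-time systems. {\it Syst. Control Lett.} {\bf 9}: 1-6.

Chazelle B (2011) The total $s$-energy of a multiagent system. {\it SIAM J. Control Optim.} {\bf 49}: 1680-1706.

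Dmitriev N, Dynkin E (1946) On characteristic roots of stochastic matrices. {\it Izv. Akad. Nauk SSSR Ser. Mat.} {\bf 10}: 167-184.

Fusi S, Drew PJ, Abbott LF (2005) Cascade models of synaptically stored memories. {\it Neuron} {\bf 45}: 599-611.

G\'acs P (2001) Reliable cellular automata with self-organization. {\it J. Stat. Phys.} {\bf 103}: 45-267. Section numbers refer to arXiv:math/0003117v1.

Glover K, Curtain RF, Partington JR (1988) Realisation and approximation of linear infinite-dimensional systems with error bounds. {\it SIAM J. Control Optim.} {\bf 26}: 863-898.

Govindarajan A, Kelleher RJ, Tonegawa S (2006) A clustered plasticity model of long-term memory engrams. {\it Nat. Rev. Neurosci.} {\bf 7}: 575-583.

Hendrickx JM, Tsitsiklis JN (2013) Convergence of type-symmetric and cut-balanced consensus seeking systems. {\it IEEE Trans. Autom. Control} {\bf 58}: 214-218.

Karbowski J, Urban P (2024) Cooperativity, information gain, and energy cost during early LTP in dendritic spines. arXiv:2404.14123.

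Lahiri S, Ganguli S (2013) A memory frontier for complex synapses. {\it Adv. Neural Inf. Process. Syst.} {\bf 26}.

Liggett TM (1985) {\it Interacting Particle Systems.} New York: Springer.

Marsan H, Sablik M, T\"orm\"a I (2025) A perturbed cellular automaton with two phase transitions for the ergodicity. arXiv:2507.03485.

Monmarch\'e P (2018) Elementary coupling approach for non-linear perturbation of Markov processes with mean-field jump mechanisms and related problems. arXiv:1809.10953.

Monta\~n\`a-L\'opez JA, Roos B, Stengele S, Capel \'A, Trivedi R (2026) Is rapid mixing stable? arXiv:2609.36016.

O'Cinneide CA (1993) Entrywise perturbation theory and error analysis for Markov chains. {\it Numer. Math.} {\bf 65}: 109-120.

Owen JA, Horowitz JM (2023) Size limits the sensitivity of kinetic schemes. {\it Nat. Commun.} {\bf 14}: 1280.

Stahl C, Lake E, Khemani V (2026) Brownian ratchets and pumps universally simulate many-body active dynamics. arXiv:2607.01231.

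Voigt J (1977) On the perturbation theory for strongly continuous semigroups. {\it Math. Ann.} {\bf 229}: 163-171.

Yarotsky DA (2006) Ground states in relatively bounded quantum perturbations of classical lattice systems. {\it Commun. Math. Phys.} {\bf 261}: 799-819.

\endgroup

\end{document}
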